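\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Steepest Coordinate Descent with $\sqrt n$ Partial Derivatives per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steepest coordinate of a function of $n$ variables is normally found by evaluating all $n$ partial derivatives. We show that, for every function with Lipschitz gradient, the standard guarantees of steepest coordinate descent can be attained with about $\sqrt n$ partial derivatives per step, amortized. The function is a black box. Our method uses the symmetry of second derivatives: querying only the coordinate that is being moved reveals how the whole gradient changes. For nonconvex functions we prove that this cost is optimal up to logarithms, over a polynomial range of accuracies and for all randomized algorithms on the natural search domain. For convex composite problems on an $\ell_1$-ball, an accelerated variant reaches error $\tO(1/(\sqrt n\,k^2))$ after $k$ epochs. In contrast, every method that only moves coordinates on which it has seen a nonzero derivative has error $\Omega(1/k^3)$.
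\end{abstract}

\section{Introduction}

Coordinate descent methods are attractive because an iteration needs a single partial derivative. With uniform sampling (UCD) this is the entire cost, but the iteration bounds carry a factor $n$. Steepest coordinate descent (SCD) has iteration bounds without this factor \citep{nutini,ascd}, but it inspects $n$ partial derivatives to make one step.

\citet{ascd} asked whether the speed of SCD is available at the price of UCD. Their approximate steepest coordinate descent (ASCD) keeps an estimate of the full gradient, with error bounds, and selects the coordinate from this estimate. It needs a \emph{gradient oracle}, which predicts how a step in one coordinate changes the other partial derivatives. Their oracles are built from the data matrix of a linear model. Other fast implementations of the steepest rule also rely on structure, such as sparsity \citep{nutini} or inner product search \citep{dhillon,karimireddy}. For a general function it is not clear that a useful oracle exists. The next steepest coordinate can be anywhere, and it seems that one has to query it in order to notice it.

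In this paper we show that one does not. A step in coordinate $i$ changes the gradient by a multiple of the $i$-th \emph{column} of the Hessian. This is also the $i$-th \emph{row}, and the row can be measured by evaluating the single partial derivative $\nabla_i f$ at randomly perturbed points. The resulting oracle is noisy, but its errors form a martingale. With $\sqrt n$ measurements per step, one full gradient remains usable for about $\sqrt n$ steps. Table~\ref{tab} lists the consequences.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & $\norm{\nabla f}_\infty\le\epsilon$, nonconvex & $f-f^\star\le\epsilon$, convex\\
 & $T=L_2\Delta/\epsilon^2$ & $T=L_2R^2/\epsilon$\\
\midrule
UCD, SCD & $nT$ & $nT$\\
Accelerated UCD \citep{nesterov,fercoq} & -- & $n\sqrt T$\\
Full gradients \citep{martinez,loginov} & -- & $nT^{1/3}$\\
This paper & $n+\sqrt n\,T$ & $n+n^{3/4}\sqrt T$\\
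\bottomrule
\end{tabular}
\caption{Worst-case number of partial derivatives, without logarithms, for $L_2$-Lipschitz gradients. Here $\Delta$ is the initial gap and $R$ is the $\ell_1$-distance to a solution (for SCD, the $\ell_1$-radius of the level set). The convex bound improves on the others for $1\ll T\ll n^{3/2}$.}
\label{tab}
\end{table}

\paragraph{Structure of the Paper and Contributions.}
Sec.~\ref{sec:scd} recalls the theory of SCD and shows (i) what a better selection rule alone cannot achieve. In Secs.~\ref{sec:alg} and~\ref{sec:update} we (ii) track the gradient of an arbitrary smooth function along an arbitrary path, and (iii) use this to run approximately steepest descent. Sec.~\ref{sec:composite} gives (iv) the accelerated method for composite problems. In Sec.~\ref{sec:lower} we prove (v) two lower bounds for randomized algorithms. They show that the black-box price of a steepest step is $\sqrt n$, and thus that the speed of SCD at the price of UCD is unattainable in general.

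\paragraph{Notation.}
A \emph{query} is a pair $(x,i)$, answered by the exact value of $\nabla_i f(x)$. An \emph{epoch} is $n$ queries. We assume $n\ge3$ and that $f\colon\R^n\to\R$ is differentiable with
\begin{equation}\label{eq:smooth}
\abs{\nabla_i f(x+\gamma e_i)-\nabla_i f(x)}\le L\abs\gamma,
\qquad
\norm{\nabla f(x+\gamma e_i)-\nabla f(x)}_2\le\Lambda\abs\gamma
\end{equation}
for all $x,i,\gamma$, where $L\le\Lambda$. The constant $\Lambda$ is the restricted Lipschitz constant of \citet{liu}. If $\nabla f$ is $L_2$-Lipschitz in the Euclidean norm, we call $f$ \emph{$L_2$-smooth}, and \eqref{eq:smooth} holds with $L=\Lambda=L_2$. We write $B_R:=\{x:\norm x_1\le R\}$. The letters $c,C$ denote positive absolute constants, and $\tO$ hides logarithmic factors.

\section{Steepest Coordinate Descent}\label{sec:scd}

We consider steps $x_{t+1}=x_t-\frac1L\nabla_{i_t}f(x_t)e_{i_t}$. SCD takes $i_t\in\argmax_i\abs{\nabla_if(x_t)}$. We call a step \emph{half-steepest} if $\abs{\nabla_{i_t}f(x_t)}\ge\frac12\norm{\nabla f(x_t)}_\infty$.

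\subsection{Convergence analysis}

Every step satisfies
\begin{equation}\label{eq:descent}
f(x_t)-f(x_{t+1})\ge\tfrac1{2L}\abs{\nabla_{i_t}f(x_t)}^2 .
\end{equation}
If $f(x_0)-\inf f\le\Delta$, SCD therefore reaches $\norm{\nabla f}_\infty\le\epsilon$ in $O(L\Delta/\epsilon^2)$ steps. For convex $f$ it reaches error $\epsilon$ in $O(LR_1^2/\epsilon)$ steps, where $R_1$ is the largest $\ell_1$-distance between a minimizer and a point of the initial level set \citep{ascd}. If $f$ is $\mu_1$-strongly convex in the $\ell_1$-norm, $O(L/\mu_1)$ steps halve the error \citep{nutini}. Half-steepest steps lose a factor $4$ in these bounds.

\subsection{A lower bound for selection rules}

Much work has gone into choosing coordinates adaptively from the derivatives seen so far \citep{safe,salehi}, and into combining greedy steps with momentum \citep{locatello}. Such methods only move a coordinate after observing a nonzero derivative on it. Following \citet{carmon-lb}, we call a method started at $0$ \emph{zero-respecting} if its query points and its output vanish on all coordinates for which no nonzero answer has been returned so far.

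\begin{proposition}\label{prop:span}
Let $1\le k\le n/64$. For every randomized zero-respecting method with $kn$ queries there is a convex $L_2$-smooth quadratic, with a minimizer in $B_R$, on which its error is at least $cL_2R^2/k^3$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
We place Nesterov's tridiagonal quadratic on $16k$ random coordinates. Details are in Appendix~\ref{app:span}.
\end{proof}

The rate $k^{-3}$ was recently attained with $k$ full gradients, by \citet{ouyang} for quadratics and, up to logarithms, by \citet{martinez} and \citet{loginov} for all smooth convex functions. To gain a power of $n$ over these results, a method has to query at points that involve coordinates about which it knows nothing.

\section{Algorithm}\label{sec:alg}

As in ASCD, we maintain an estimate $\tilde g$ of the gradient and select its largest entry. The new ingredient is a random vector $\D(x,x')$ that estimates $\nabla f(x')-\nabla f(x)$ from two queries. It is constructed in Sec.~\ref{sec:update}.

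\subsection{Safe bounds along a path}

Algorithm~\ref{alg:track} cuts every move into short pieces and draws one sample per piece. After $n$ samples it recomputes the gradient. Recursive estimates with periodic resets are familiar from variance reduction \citep{fang}, and the subdivision of a move is used by \citet{arjevani}.

\begin{algorithm}[h]
\caption{Gradient tracking with tolerance $\delta$ and failure probability $\beta$}
\label{alg:track}
\begin{algorithmic}
\STATE Let $\lambda_r:=\delta/\bigl(C\Lambda\sqrt n\ln(4nr^2/\beta)\bigr)$. Initialize $x:=x_0$, $\tilde g:=\nabla f(x_0)$, $r:=1$.
\STATE \textbf{On receiving the next point $x_t$:}
\WHILE{$x\ne x_t$}
\STATE Let $x'\in[x,x_t]$ satisfy $\norm{x'-x}_1=\min\{\lambda_r,\norm{x_t-x}_1\}$.
\STATE Set $\tilde g:=\tilde g+\D(x,x')$ and $x:=x'$.
\STATE If this was the $n$-th sample of round $r$, set $\tilde g:=\nabla f(x)$ and $r:=r+1$.
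\ENDWHILE
\STATE Return $\tilde g_t:=\tilde g$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:track}
Let $f$ satisfy \eqref{eq:smooth}. Let the points $x_1,x_2,\dots$ be arbitrary, each possibly depending on the earlier estimates. With probability at least $1-\beta$, Algorithm~\ref{alg:track} satisfies $\norm{\tilde g_t-\nabla f(x_t)}_\infty\le\delta$ for all $t$. The number of queries up to time $t$ is
\[
\tO\Bigl(n+t+\frac{\sqrt n\,\Lambda}{\delta}\sum_{s<t}\norm{x_{s+1}-x_s}_1\Bigr).
\]
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:oracle} below with $\eta\le\delta/(2\Lambda n^{3/2})$. Round $r$ starts from an exact gradient at some point $\bar x$. The conditional means of its samples telescope to $g_\eta(x)-g_\eta(\bar x)$, which is within $\delta/2$ of $\nabla f(x)-\nabla f(\bar x)$ in every entry.

Each sample is drawn after its endpoints are fixed. In each entry, the remaining error is thus a martingale with at most $n$ increments of conditional sub-exponential norm $O(\Lambda\lambda_r)$. For $\theta=\pm c/(\Lambda\lambda_r\sqrt n)$, every increment has conditional moment generating function at most $e^{1/n}$ at $\theta$. By Doob's inequality, the martingale ever exceeds $(1+\ell)/\abs\theta$ in absolute value with probability at most $2e^{-\ell}$. For $\ell=\ln(4nr^2/\beta)$ and $C$ large, this threshold is at most $\delta/2$. A union bound over entries and rounds proves the first claim.

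Each move has at most one piece shorter than $\lambda_r$. Each sample costs three queries, counting its share of the next full gradient. This gives the second claim.
\end{proof}

\paragraph{Convergence Rate Guarantee.}
Algorithm~\ref{alg:scd} runs the steepest rule on the tracked gradient. The next theorem is our first main result.

\begin{algorithm}[h]
\caption{SCD with a tracked gradient and target $\epsilon$}
\label{alg:scd}
\begin{algorithmic}
\FOR{$t=0,1,2,\dots$}
\STATE Obtain $\tilde g_t$ from Algorithm~\ref{alg:track} with $\delta=\epsilon/4$.
\STATE If $\norm{\tilde g_t}_\infty\le3\epsilon/4$, return $x_t$.
\STATE Pick $i_t\in\argmax_i\abs{[\tilde g_t]_i}$ and set $x_{t+1}:=x_t-\frac1L\nabla_{i_t}f(x_t)e_{i_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scd}
Let $f$ satisfy \eqref{eq:smooth} and $f(x_0)-\inf f\le\Delta$. With probability at least $1-\beta$, all steps of Algorithm~\ref{alg:scd} are half-steepest, and it returns a point with $\norm{\nabla f}_\infty\le\epsilon$ after
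\[
\tO\bigl(n+\sqrt n\,\Lambda\Delta/\epsilon^2\bigr)
\]
queries. If $f$ is convex, restarting with halved targets reaches error $\epsilon$ after $\tO(n+\sqrt n\,\Lambda R_1^2/\epsilon)$ queries. In the strongly convex case it takes $\tO(n+\sqrt n\,\Lambda/\mu_1)$ queries.
\end{theorem}
\begin{proof}
Assume the event of Theorem~\ref{thm:track}. The returned point satisfies $\norm{\nabla f}_\infty\le\epsilon$. At every step,
\[
\abs{\nabla_{i_t}f(x_t)}\ge\max\{\norm{\nabla f(x_t)}_\infty,\epsilon\}-2\delta
\ge\tfrac12\max\{\norm{\nabla f(x_t)}_\infty,\epsilon\}.
\]
By \eqref{eq:descent} there are at most $8L\Delta/\epsilon^2$ steps. Moreover, $f$ falls by at least $\epsilon/4$ per unit of $\ell_1$-length, so the path has length at most $4\Delta/\epsilon$. Theorem~\ref{thm:track} gives the first bound.

For convex $f$, use the targets $\epsilon_s=2^{-s}\norm{\nabla f(x_0)}_\infty$ and failure probabilities $\beta/(2s^2)$, $s\ge1$. On the level set the error is at most $R_1\norm{\nabla f}_\infty$. Hence run $s$ starts with gap at most $2R_1\epsilon_s$ and costs $\tO(n+\sqrt n\Lambda R_1/\epsilon_s)$. We sum these costs until $\epsilon_s\le\epsilon/R_1$. In the strongly convex case we bound the error by $\norm{\nabla f}_\infty^2/(2\mu_1)$ instead.
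\end{proof}

In all three cases the cost, after the first epoch, is the iteration bound of SCD times $\tO(\sqrt n\,\Lambda/L)$.

The decrease per unit length also holds for every initial part of a step. So for small $\eta$, all queries of Algorithm~\ref{alg:scd} lie within $\ell_1$-distance $5\Delta/\epsilon$ of $x_0$, and the assumptions on $f$ are needed only on this ball.

\section{Approximate Gradient Update}\label{sec:update}

Fix a small $\eta>0$ and let $d:=x'-x$. If $d=0$, set $\D(x,x'):=0$. Otherwise draw independently
\begin{itemize}
\item an index $i$ with probability $\abs{d_i}/\norm d_1$,
\item a uniform point $y$ on the segment $[x,x']$,
\item a uniform vector $v$ on the Euclidean sphere of radius $\sqrt n$,
\end{itemize}
and set
\begin{equation}\label{eq:oracle}
\D(x,x'):=\norm d_1\operatorname{sign}(d_i)\,
\frac{\nabla_if(y+\eta v)-\nabla_if(y-\eta v)}{2\eta}\;v .
\end{equation}
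For a coordinate step, $i$ is the active coordinate and no other partial derivative is queried.

\begin{lemma}\label{lem:oracle}
Let $f$ satisfy \eqref{eq:smooth}. There is a map $g_\eta$ with $\norm{g_\eta(x)-\nabla f(x)}_\infty\le\frac12\Lambda\eta n^{3/2}$ for all $x$, such that
\[
\E\,\D(x,x')=g_\eta(x')-g_\eta(x).
\]
Every entry of $\D-\E\D$ has sub-exponential norm at most $C\Lambda\norm d_1$, and
\begin{equation}\label{eq:variance}
\E\norm{\D-\E\D}_\infty^2\le\sigma^2\norm d_1^2,\qquad\sigma:=C\Lambda\sqrt{\ln n}\ge\Lambda.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:smooth}, the function $x\mapsto(f(x+\gamma e_i)-f(x))/\gamma$ has a gradient of Euclidean norm at most $\Lambda$. Letting $\gamma\to0$ gives the transposed form of \eqref{eq:smooth},
\begin{equation}\label{eq:transposed}
\abs{\nabla_if(x)-\nabla_if(x')}\le\Lambda\norm{x-x'}_2 .
\end{equation}
Put $q(x,v):=(f(x+\eta v)-f(x-\eta v))/(2\eta)$ and $g_\eta(x):=\E[q(x,v)v]$. By \eqref{eq:transposed},
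\[
\abs{q(x,v)-\ip{\nabla f(x),v}}\le\tfrac12\Lambda\eta\norm v_2\norm v_1\le\tfrac12\Lambda\eta n^{3/2}.
\]
Since $\E vv^\top=I$ and $\E\abs{v_j}\le1$, the bound on $g_\eta$ follows. Averaging \eqref{eq:oracle} over $i$ and $y$ integrates the gradient of $q(\cdot,v)$ along the segment. Thus $\E[\D\mid v]=(q(x',v)-q(x,v))v$, which gives the mean.

A $K$-Lipschitz function with mean zero on the sphere of radius $\sqrt n$ has sub-Gaussian norm $O(K)$ \citep[Thm.~5.1.4]{vershynin}. For fixed $i$ and $y$, the fraction $\xi$ in \eqref{eq:oracle} is odd in $v$, and it is $\Lambda$-Lipschitz by \eqref{eq:transposed}. So $\xi$ has sub-Gaussian norm $O(\Lambda)$, and each $v_j$ has sub-Gaussian norm $O(1)$. Their product has sub-exponential norm $O(\Lambda)$. Also $\E[\xi^2\norm v_\infty^2]\le(\E\xi^4\,\E\norm v_\infty^4)^{1/2}=O(\Lambda^2\ln n)$. Centering changes these bounds by constant factors.
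\end{proof}

\paragraph{Related estimators.}
Sampling an index from the difference of two iterates is due to \citet{carmon-games}, who then read an entire matrix row. The concentration argument for symmetric differences follows \citet{shamir}, who queries function values. \citet{powell} use symmetry to recover sparse Hessians from full gradients. Neither matrix rows nor function values are available in our model. Formula \eqref{eq:oracle} estimates all $n$ entries from two partial derivatives, with no factor $n$ in \eqref{eq:variance}.

\paragraph{Least squares.}
We count queries, and the query points in \eqref{eq:oracle} are dense. For $f(x)=\frac12\norm{Ax-b}_2^2$ they are still cheap. Pad $n$ to a power of two and let $v$ be a uniform column of the Walsh--Hadamard matrix. The fraction in \eqref{eq:oracle} equals $\ip{Ae_i,Av}$, and its second moment is at most $\Lambda^2$. So the estimator is unbiased and \eqref{eq:variance} holds. One fast transform of $A$ precomputes all products $Av$, after which a sample costs one inner product.

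\section{Extension to Composite Functions}\label{sec:composite}

We now minimize $F:=f+\Psi$ over $B_R$. Here $f$ is convex, and $\Psi$ is a known closed convex function that is finite at $0$. It need not be separable. Let $\omega(x):=\frac{e^2}{2(q-1)}\norm x_q^2$ with $q=1+1/\ln n$, and let $V$ be its Bregman divergence. Since $\frac12\norm\cdot_q^2$ is $(q-1)$-strongly convex in $\norm\cdot_q$ and $\norm\cdot_1\le e\norm\cdot_q$,
\begin{equation}\label{eq:bregman}
V(u,w)\ge\tfrac12\norm{u-w}_1^2,\qquad V(u,0)\le4\norm u_1^2\ln n .
\end{equation}
Algorithm~\ref{alg:acc} uses $\D$ inside the contracting proximal scheme of \citet{doikov}. Its inner loop is a regularized mirror descent similar to that of \citet{carmon-games}.

\begin{algorithm}[h]
\caption{Accelerated variant with $M$ samples per full gradient}
\label{alg:acc}
\begin{algorithmic}
\STATE Let $a_k:=k\sqrt M/(4\sigma)$ and $A_k:=a_1+\dots+a_k$. Initialize $x_0:=z_0:=0$.
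\FOR{$k=1,2,\dots$}
\STATE Let $y(w):=(A_{k-1}x_{k-1}+a_kw)/A_k$ and $w_0:=z_{k-1}$. Compute $\nabla f(y(w_0))$.
\FOR{$s=0$ \textbf{to} $M-1$}
\STATE $g_s:=\nabla f(y(w_0))+\D(y(w_0),y(w_s))$
\STATE $w_{s+1}:=\argmin_{w\in B_R}\ a_k\ip{g_s,w}+a_k\Psi(w)+V(w,w_0)+M\,V(w,w_s)$
\ENDFOR
\STATE Set $x_k:=y(\bar w)$, where $\bar w:=\frac1M\sum_{s=1}^Mw_s$.
\STATE With probability $\frac12$ set $z_k:=w_M$; otherwise draw $z_k$ uniformly from $w_1,\dots,w_M$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:acc}
Let $f$ be convex and satisfy \eqref{eq:smooth}, and let $\eta\le R/(n^{3/2}\sqrt M\,k^2)$. After $k$ full gradients and $2kM$ further queries, Algorithm~\ref{alg:acc} satisfies
\[
\E F(x_k)-\min_{B_R}F\le\frac{C\Lambda R^2\ln^{3/2}n}{\sqrt M\,k^2}.
\]
With $M=n$, error $\epsilon$ is reached after $\tO\bigl(n+n^{3/4}\sqrt{\Lambda R^2/\epsilon}\bigr)$ queries.
\end{theorem}
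\begin{proof}
By \eqref{eq:variance} and \eqref{eq:bregman}, the proximal term $V(w,w_0)$ pays for the variance. The calculation is in Appendix~\ref{app:acc}.
\end{proof}

Three epochs thus give error $\tO(L_2R^2/\sqrt n)$. By Proposition~\ref{prop:span}, a zero-respecting method still has error $\Omega(L_2R^2)$ at that point, and it needs $n^{1/6-o(1)}$ epochs to catch up.

\section{Analysis of the Query Cost}\label{sec:lower}

The lower bounds in this section make no zero-respecting or span assumption. Both reduce to the following fact, which is in the spirit of the limits on adaptive sensing of \citet{arias}. A \emph{measurement} of a matrix $X$ is a number $e_\ell^\top Xb$ or $b^\top Xe_j$, where the index and the vector $b$ may be chosen freely.

\begin{lemma}\label{lem:column}
Let $W$ be a standard Gaussian $N\times d$ matrix, let $J$ be an independent uniform index in $\{1,\dots,d\}$, and let $a\ge1$. Consider any randomized procedure that makes $Q$ adaptive measurements of $X$. The joint laws of $J$ and the transcript, under $X=W$ and under $X=W+a\one e_J^\top$, have total variation distance at most $3(a^2Q/d)^{1/3}$.
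\end{lemma}
\begin{proof}
See Appendix~\ref{app:column}.
\end{proof}

Our first bound shows that Theorem~\ref{thm:acc} with $k=1$ is optimal up to logarithms, already for well-conditioned quadratics. Here queries may be made anywhere in $\R^n$.

\begin{theorem}\label{thm:quadratic}
Let $1\le M\le cn$. Consider a randomized algorithm that is given $\nabla f(0)$, makes $M$ queries, and outputs $\hat x\in B_R$. There is a convex $L_2$-smooth quadratic $f$ with condition number at most $4$ such that, with probability at least $1/2$,
\[
f(\hat x)-\min_{B_R}f\ge cL_2R^2/\sqrt M .
\]
\end{theorem}
\begin{proof}
We couple about $\sqrt M$ known coordinates to as many hidden ones through a noisy matrix. See Appendix~\ref{app:quadratic}.
\end{proof}

Our second main result shows that Theorem~\ref{thm:scd} is optimal over polynomially many epochs, including its dependence on $\Lambda$. Fix constants $\kappa\ge5$ and $\zeta>0$, and let $B:=B_{\kappa\Delta/\epsilon}$. Let $\mathcal F$ be the class of functions that satisfy \eqref{eq:smooth} on $B$ and $f(0)-\inf_Bf\le\Delta$. As noted in Sec.~\ref{sec:alg}, Algorithm~\ref{alg:scd} handles this class with queries in $B$.

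\begin{theorem}\label{thm:lower}
Put $T:=L\Delta/\epsilon^2$ and $t_0:=\sqrt n\,L/\Lambda$. There is an absolute constant $C_1$ such that the following holds for $n\ge n_0(\kappa,\zeta)$ and
\[
t_0\ln^{C_1}n\le T\le t_0^{4/3}n^{-\zeta}.
\]
Suppose that a randomized algorithm, whose queries and output lie in $B$, finds a point with $\norm{\nabla f}_\infty\le\epsilon$ with probability at least $2/3$ for every $f\in\mathcal F$. Then its worst-case number of queries is at least
\[
\frac{c\sqrt n\,\Lambda\Delta}{\epsilon^2\ln^{C_1}n}.
\]
This remains true if $f$ is also required to be $\Lambda$-smooth on $B$.
\end{theorem}
\begin{proof}
The hard function consists of stages. In each stage the algorithm must move many known coordinates, which jointly create a slope on a few hidden ones. By Lemma~\ref{lem:column}, finding these takes $\Omega(n)$ queries. Only after they are moved does the next stage become visible. The construction is in Appendix~\ref{app:lower}.
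\end{proof}

For $L_2$-smooth functions, the query complexity of this problem is therefore $\tilde\Theta(\sqrt n\,T)$ whenever $\sqrt n\ln^{C_1}n\le T\le n^{2/3-\zeta}$. SCD solves it in $O(T)$ steps. Hence no implementation of approximately steepest steps can bring the amortized cost down to $n^{1/2-c}$ queries in $B$ per step.

\section{Concluding Remarks}

We built a gradient oracle for ASCD from partial derivatives alone. It (i) applies to every smooth function, (ii) lowers the cost of a steepest step from $n$ to $\tO(\sqrt n\,\Lambda/L)$ queries, which is optimal in the setting of Theorem~\ref{thm:lower}, and (iii) yields convex rates that no zero-respecting method can match.

The results have limits. The upper bounds count queries, and their running time depends on the cost of a partial derivative at a densely perturbed point. Theorem~\ref{thm:lower} uses nonconvex functions, a bounded query domain and a restricted range of $T$. For convex functions we have a matching lower bound only in the case $k=1$ of Theorem~\ref{thm:acc}. The optimal dependence on the number of epochs remains open.

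\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{On Selection Rules}\label{app:span}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
Let $m=16k$ and draw distinct coordinates $\pi_1,\dots,\pi_m$ uniformly. Define
\[
f(x):=\tfrac12(x_{\pi_1}-1)^2+\tfrac12\sum_{l=2}^m(x_{\pi_l}-x_{\pi_{l-1}})^2 .
\]
This function is $4$-smooth and has a minimizer of value $0$ and $\ell_1$-norm $m$. Call a coordinate \emph{found} once it has returned a nonzero answer. A zero-respecting method finds the $\pi_l$ in order.

Given the history up to the discovery of $\pi_{l-1}$, the index $\pi_l$ is uniform among at least $3n/4$ coordinates. The answers do not depend on it until it is queried. So it is found within the next $n/4$ queries with probability at most $1/3$.

To find all $m$ indices with $kn$ queries, at least $12k$ of them must be found this quickly. By Markov's inequality, this has probability at most $4/9$. Otherwise the output has $x_{\pi_m}=0$, and Cauchy--Schwarz gives $f(x)\ge1/(2m)=L_2R^2/(8m^3)$ with $L_2=4$ and $R=m$. Averaging over $\pi$ yields a fixed instance, and rescaling yields general $L_2$ and $R$.
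\end{proof}

\section{Composite Functions}\label{app:acc}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $u$ minimize $F$ over $B_R$. Fix an outer iteration $k$ and condition on the past. Put $h(w):=A_kf(y(w))$ and $H:=h+a_k\Psi$.

We have $a_k^2/A_k\le\sqrt M/(2\sigma)$. By \eqref{eq:transposed}, $\nabla h$ is therefore Lipschitz from $\ell_1$ to $\ell_\infty$ with constant $\Lambda a_k^2/A_k\le M/2$. By Lemma~\ref{lem:oracle} we can write $a_kg_s=\nabla h(w_s)+\nu_s+b_s$. Here $\norm{b_s}_\infty\le a_k\Lambda\eta n^{3/2}$ and, conditionally on $w_0,\dots,w_s$,
\[
\E\nu_s=0,\qquad
\E\norm{\nu_s}_\infty^2\le\tfrac M4\norm{w_s-w_0}_1^2\le M\,V(w_s,w_0).
\]
The optimality of $w_{s+1}$ gives the three-point inequality
\begin{align*}
a_k\ip{g_s,w_{s+1}-u}+a_k\Psi(w_{s+1})-a_k\Psi(u)
\le{}&V(u,w_0)-V(w_{s+1},w_0)+MV(u,w_s)\\
&-MV(w_{s+1},w_s)-(M+1)V(u,w_{s+1}).
\end{align*}
Convexity and smoothness of $h$, and Young's inequality, give
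\begin{align*}
h(w_{s+1})-h(u)&\le\ip{\nabla h(w_s),w_{s+1}-u}+\tfrac M4\norm{w_{s+1}-w_s}_1^2,\\
\ip{\nu_s,u-w_{s+1}}&\le\ip{\nu_s,u-w_s}+\tfrac1M\norm{\nu_s}_\infty^2+\tfrac M4\norm{w_{s+1}-w_s}_1^2 .
\end{align*}
By \eqref{eq:bregman}, the term $MV(w_{s+1},w_s)$ absorbs the two squared distances. With $\rho:=2R\Lambda\eta n^{3/2}$ we obtain
\begin{align*}
\E[H(w_{s+1})-H(u)]\le{}&V(u,w_0)+\E[V(w_s,w_0)-V(w_{s+1},w_0)]\\
&+\E[MV(u,w_s)-(M+1)V(u,w_{s+1})]+a_k\rho .
\end{align*}
Average over $s$. The first expectation on the right telescopes to a nonpositive number. By convexity of $H$ and the definition of $z_k$,
\begin{align*}
\E[H(\bar w)-H(u)]
&\le2V(u,w_0)-\E\Bigl[V(u,w_M)+\frac1M\sum_{s=1}^MV(u,w_s)\Bigr]+a_k\rho\\
&=2V(u,z_{k-1})-2\,\E V(u,z_k)+a_k\rho .
\end{align*}
Convexity also gives $A_kF(x_k)\le H(\bar w)+A_{k-1}\Psi(x_{k-1})$ and $H(u)\le A_{k-1}f(x_{k-1})+a_kF(u)$. Thus the expectation of $A_k(F(x_k)-F(u))+2V(u,z_k)$ grows by at most $a_k\rho$ in iteration $k$. It follows that
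\[
\E F(x_k)-F(u)\le2V(u,0)/A_k+\rho .
\]
The claim follows from $A_k\ge k^2\sqrt M/(8\sigma)$, from \eqref{eq:bregman} and from the choice of $\eta$.
\end{proof}

\section{Lower Bounds}

\subsection{A hidden column}\label{app:column}

\begin{proof}[Proof of Lemma~\ref{lem:column}]
We condition on the randomness of the procedure. Write its measurements as $\ip{U_t,X}$ in the Frobenius inner product. Fix $J=j$, and let $E_t(j)$ be the squared norm of the projection of $a\one e_j^\top$ onto the span of $U_1,\dots,U_t$.

Apply Gram--Schmidt to the $U_t$. The nonredundant answers become independent standard normals when $X=W$. In the other case they acquire conditional means, whose squares up to time $t$ sum to $E_t(j)$. Fix $\theta>0$, and stop just before the first measurement with $E_t(j)>\theta$. By the chain rule, the stopped transcripts have Kullback--Leibler divergence at most $\theta/2$. Pinsker's inequality and a coupling bound the distance between the full transcripts by
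\begin{equation}\label{eq:tv}
\sqrt\theta+\Pr\nolimits_{X=W}[E_Q(j)>\theta].
\end{equation}

When $X=W$ the transcript does not depend on $j$, so fix it. Let $\mathcal C$ be the set of measured columns. Take the vectors $b$ used to measure row $\ell$, set their entries in $\mathcal C$ to zero, and let $\Pi_\ell$ be the orthogonal projection onto their span. All $U_t$ lie in the orthogonal sum of two spaces: the matrices supported on the columns $\mathcal C$, and the matrices whose $\ell$-th row lies in the range of $\Pi_\ell$ for each $\ell$. Hence
\[
\sum_{j\notin\mathcal C}E_Q(j)\le a^2\sum_\ell\sum_j\norm{\Pi_\ell e_j}_2^2
=a^2\sum_\ell\operatorname{rank}\Pi_\ell\le a^2Q .
\]
We may assume $\varrho:=a^2Q/d\le1$. Since $\abs{\mathcal C}\le Q$, the average of \eqref{eq:tv} over $j$ is at most $\sqrt\theta+\varrho+\varrho/\theta$. Take $\theta=\varrho^{2/3}$.
\end{proof}

The lemma is unchanged if a known matrix is added to $X$ in both cases. We can therefore apply it to one of several planted columns, conditionally on the others.

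\subsection{Quadratic functions}\label{app:quadratic}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Let $\alpha>0$ be a small absolute constant. Let $N=\lceil C\sqrt M\rceil$, with $C$ large depending on $\alpha$, and let $d=N^2$. Draw independent uniform indices $J_1,\dots,J_N\in\{1,\dots,d\}$ and a standard Gaussian $N\times d$ matrix $W$. Put $s:=\sum_re_{J_r}$ and $X:=W+\alpha^{-1}\one s^\top$. For $y\in\R^N$ and $z\in\R^d$ define
\[
f(y,z):=\norm y_2^2+\norm z_2^2-\ip{\one,y}-\tfrac\alpha Ny^\top Xz .
\]
Any remaining coordinates enter through their squares. The gradient at $0$ is fixed, and each query needs at most one measurement of $X$.

We have $\norm s_2^2\ge N$ and $\E\norm s_2^2\le N+1$. With probability at least $0.9$, both $\norm s_2^2\le(1+\alpha^2)N$ and $\norm W_2\le2N$ hold. On this event the Hessian has spectrum in $[0.9,3.1]$. Take $R=N$. The point $(\frac23\one,\frac13s)$ lies in $B_R$ and has value at most $-N/3+O(\alpha N)$.

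Let $(y,z)\in B_R$ be the output, and let $S:=\{j:\abs{z_j}>\alpha\}$, so that $\abs S\le N/\alpha$. By Lemma~\ref{lem:column}, for each $r$,
\[
\Pr[J_r\in S]\le\frac1{\alpha N}+3\Bigl(\frac M{\alpha^2N^2}\Bigr)^{1/3}\le\frac{\alpha^2}{10}.
\]
With probability at least $0.9$, at most $\alpha^2N$ of the $J_r$ lie in $S$. On both events together,
\[
\sum_{j\in S}s_j^2\le\alpha^2N+(\norm s_2^2-N)\le2\alpha^2N,
\qquad\text{so}\qquad
\abs{\ip{s,z}}\le\alpha N+\alpha\sqrt{2N}\norm z_2 .
\]
The bilinear term of $f$ is then $O(\alpha)(N+\norm y_2^2+\norm z_2^2)$, and hence $f(y,z)\ge-N/4-O(\alpha N)$. For small $\alpha$ the error is at least $N/20=L_2R^2/(80N)$, with $L_2=4$. Averaging gives a fixed instance, and rescaling gives general $L_2$ and $R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We combine Lemma~\ref{lem:column} with a chain of gates in the style of \citet{carmon-lb}. The powers of $\ln n$ hidden in $\tO$ below do not depend on $C_1$.

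\paragraph{Parameters.}
Set
\[
m:=\Bigl\lfloor\frac T{t_0\ln^{C_1}n}\Bigr\rfloor,\qquad
N:=\Bigl\lfloor\frac{t_0^2}T\Bigr\rfloor,\qquad
p:=\lceil4\log_2n\rceil,\qquad d:=\lfloor n/2\rfloor .
\]
The assumptions on $T$, together with $t_0\le\sqrt n$, give
\begin{equation}\label{eq:params}
m\ge1,\qquad mN\le\sqrt n,\qquad m^2\le2n^{-3\zeta}N .
\end{equation}
Rescaling arguments and values preserves $T$ and $t_0$. We may thus assume $\epsilon=1/4$ and $\Delta=21mNp$. Then $B$ has radius $\tO(mN)$, and
\begin{equation}\label{eq:budget}
L=\frac T{16\Delta}\ge\frac{c\,m\ln^{C_1}n}p,\qquad
\Lambda=\frac{\sqrt n\,T}{16\Delta t_0}\ge\frac{c\sqrt n\ln^{C_1}n}{Np}.
\end{equation}

\paragraph{The function.}
Fix two smooth nondecreasing functions $\psi,\phi\colon\R\to\R$ with bounded first and second derivatives:
\begin{itemize}
\item $\psi=0$ on $(-\infty,\frac12]$, $\psi=1$ on $[1,\infty)$, and $\psi'>0$ on $(\frac12,1)$;
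\item $1\le\phi\le20$ and $\phi'\le4$, with $\phi'=4$ on $[-1,1]$.
\end{itemize}
The variables are $z\in\R^d$ and $y_{k\ell r}$ for $1\le k\le m$, $1\le\ell\le N$, $1\le r\le p$. By \eqref{eq:params} there are at most $n$ of them, and $f$ ignores the other coordinates. We call $k$ a \emph{stage} and $(k,\ell)$ a \emph{block}.

For each stage, draw independently uniform signs $\varsigma_{k\ell r}$, uniform indices $J_{k1},\dots,J_{k8}\in\{1,\dots,d\}$, and a standard Gaussian $N\times d$ matrix $W_k$. Let $X_k:=W_k+\sum_{r=1}^8\one e_{J_{kr}}^\top$, with rows $X_{k\ell}$. Write $u:=z/\sqrt N$ and $b_j(z):=\phi(u_j)-\phi(0)$. Define $G_0:=1$ and
\[
G_k(z):=\prod_{r=1}^8\psi(u_{J_{kr}}),\qquad
\Gamma_{k\ell}(y):=\prod_{r=1}^p\psi(\varsigma_{k\ell r}y_{k\ell r}),\qquad
\xi_{k\ell}(z):=\frac{\ip{X_{k\ell},b(z)}}{\sqrt N}.
\]
We call $G_k$ \emph{gate} $k$. With $z_-:=\max\{-z,0\}$ taken entrywise, the hard function is
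\[
f:=\norm y_2^2+\frac{\norm{z_-}_2^2}{2\sqrt N}-\sum_{k=1}^mf_k,
\qquad
f_k:=G_{k-1}\sum_{\ell,r}\phi(\varsigma_{k\ell r}y_{k\ell r})+\sum_\ell\Gamma_{k\ell}\,\xi_{k\ell}.
\]

\begin{lemma}\label{lem:noise}
With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[(a)] All entries of the $W_k$ are $O(\sqrt{\ln n})$ and all their column sums are $O(\sqrt{N\ln n})$. The matrix obtained by stacking the $X_k$ has operator norm $O(\sqrt n)$.
\item[(b)] At every point of $B$ and for every $K\ge1$, the average of $\abs{\xi_{k\ell}}$ over any $K$ blocks is $\tO(m^{1/2}N^{-1/4}+mK^{-1/2})$.
\end{enumerate}
On this event, $f\in\mathcal F$ and $f$ is $\Lambda$-smooth on $B$.
\end{lemma}
\begin{proof}
Part (a) follows from standard Gaussian bounds and $mN\le\sqrt n$.

On $B$ we have $\norm b_\infty\le19$ and $\norm b_1\le19s$ for an integer $s=\tO(m\sqrt N)$. So $b/19$ is a convex combination of vectors in $\{0,\pm1\}^d$ with at most $s$ nonzero entries. Fix one such vector, $K$ blocks, and a sign for each block. The corresponding signed sum of entries of the $W_k$ is Gaussian with variance at most $Ks$. There are at most $(3n)^{K+s}$ choices, so with probability $1-o(1)$ all these sums are $O(\sqrt{Ks(K+s)\ln n})$. Dividing by $K\sqrt N$ gives (b), since the planted columns add only $O(N^{-1/2})$ to each $\xi_{k\ell}$.

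By (b) and \eqref{eq:params}, $\sum_{k,\ell}\abs{\xi_{k\ell}}=o(mN)$ on $B$. Hence $f\ge-21mNp$ on $B$, while $f(0)\le0$.

It remains to bound second derivatives. The first two terms of $f$ have $O(1)$-Lipschitz gradients. We have $\norm{\nabla G_k}_2=O(N^{-1/2})$ and $\norm{\nabla^2G_k}_2=O(1/N)$. The first part of each $f_k$ therefore has Hessian norm $O(p)$, for a total of $O(mp)$. The Hessian of $\sum_{k,\ell}\Gamma_{k\ell}\xi_{k\ell}$ has three parts.
\begin{itemize}
\item The $yy$ part is block diagonal. Its norm is $O(p\max\abs{\xi_{k\ell}})=\tO(m)$, by (b) with $K=1$.
\item The $zz$ part is diagonal. Its entries are $\tO(mN\cdot N^{-3/2})$, by (a).
\item The $yz$ part has norm $O(\sqrt{pn}/N)$, by (a). It does not meet the diagonal.
\end{itemize}
Thus $f$ has coordinate-wise constant $\tO(m)$ and is $\tO(m+\sqrt n/N)$-smooth on $B$. By \eqref{eq:budget} and $L\le\Lambda$, these constants are at most $L$ and $\Lambda$ when $C_1$ is large.
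\end{proof}

\begin{lemma}\label{lem:slope}
On the event of Lemma~\ref{lem:noise}, every point of $B$ with $G_m=0$ has $\norm{\nabla f}_\infty>1/4$.
\end{lemma}
\begin{proof}
Suppose that $\norm{\nabla f}_\infty\le1/4$ at such a point. We use
\begin{equation}\label{eq:force}
-\frac{\partial f}{\partial z_j}=(u_j)_-
+\sum_k\frac{\partial G_{k-1}}{\partial z_j}\sum_{\ell,r}\phi(\varsigma_{k\ell r}y_{k\ell r})
+\frac{\phi'(u_j)}N\sum_{k,\ell}\Gamma_{k\ell}[X_k]_{\ell j}.
\end{equation}
The first two terms are nonnegative.

\emph{No gate lies in $(\frac18,\frac34)$.} If $G_{k-1}$ did, one of its factors would lie in $[\frac18,(\frac34)^{1/8}]$. For the corresponding index $j$ we would have $\partial G_{k-1}/\partial z_j\ge c/\sqrt N$. Then \eqref{eq:force} would be at least $c\sqrt N-O(m\sqrt{\ln n})$, which exceeds $1/4$ by \eqref{eq:params}.

\emph{Most blocks agree with their gate.} Call the $\lceil N/p\rceil$ blocks with the largest $\abs{\xi_{k\ell}}$ exceptional. By Lemma~\ref{lem:noise}(b) and \eqref{eq:params}, all other blocks have $\abs{\xi_{k\ell}}=o(1)$. For any of their variables, put $t:=\varsigma_{k\ell r}y_{k\ell r}$. The bound on its partial derivative gives
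\[
\abs{2t-G_{k-1}\phi'(t)}\le\tfrac12 .
\]
If $G_{k-1}\le\frac18$, this forces $t\le\frac12$, so $\Gamma_{k\ell}=0$. If $G_{k-1}\ge\frac34$, then $G_{k-1}\phi'(t)-2t>1$ for all $t<1$. This forces $t\ge1$, so $\Gamma_{k\ell}=1$.

Consequently, $\sum_{k,\ell}\Gamma_{k\ell}[W_k]_{\ell j}$ is a sum of at most $m$ complete column sums, corrected on the exceptional blocks. By Lemma~\ref{lem:noise}(a), for every $j$,
\begin{equation}\label{eq:columnnoise}
\frac1N\Bigl|\sum_{k,\ell}\Gamma_{k\ell}[W_k]_{\ell j}\Bigr|
=O\Bigl(\frac{m\sqrt{\ln n}}{\sqrt N}+\frac{\sqrt{\ln n}}p\Bigr)=o(1).
\end{equation}

\emph{Some hidden coordinate has a slope.} Let $k\ge1$ be the first index with $G_k<\frac34$. Then $\Gamma_{k\ell}=1$ for all but $o(N)$ values of $\ell$, and some $j=J_{kr}$ has $u_j<1$. By \eqref{eq:columnnoise}, expression \eqref{eq:force} is at least $(u_j)_-+(1-o(1))\phi'(u_j)$. This is at least $1$, both for $u_j<-1$ and for $-1\le u_j<1$, a contradiction.
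\end{proof}

\begin{lemma}\label{lem:progress}
Let $Q_1:=\lfloor d/240^3\rfloor$. An algorithm that makes $Q\le mQ_1/2$ queries in $B$ queries a point with $G_m>0$ with probability at most $1/5+o(1)$.
\end{lemma}
\begin{proof}
A query \emph{touches} a gate or a block if the corresponding $G_k$ or $\Gamma_{k\ell}$ is positive at its point. If it does not, that function and its gradient vanish there. Let $\tau_k$ be the index of the first query that touches gate $k$, with $\tau_k=\infty$ if there is none. Thus $\tau_0=1$.

A fixed point of $B$ has $\tO(\sqrt n)$ indices with $u_j>\frac12$. It therefore touches a given gate $k\ge1$ with probability at most $n^{-3}$. It touches a given block with probability at most $2^{-p}\le n^{-4}$.

Let $f^{<k}$ be $f$ without the terms $f_k,\dots,f_m$. The run of the algorithm on $f^{<k}$ is independent of the random data of stages $k,\dots,m$. Let $\mathcal G$ be the event that, for every $k\le m$, this run touches no gate or block of those stages. By \eqref{eq:params} we have $m\le n^{1/6}$, so a union bound gives $\Pr[\mathcal G]=1-o(1)$. On $\mathcal G$, induction over the queries shows that the runs on $f$ and on $f^{<k}$ make the same queries up to and including query $\tau_{k-1}$. In particular, the finite $\tau_k$ form an increasing initial segment.

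Fix $k$ and consider the following simulation. It answers from $f^{<k}$ until a query touches gate $k-1$. It answers that query and the next $Q_1-1$ from $f^{<k+1}$, records one further query, and stops. It stops earlier if the algorithm does. On $\mathcal G$, it reproduces the true queries up to and including query $\min\{\tau_k,\tau_{k-1}+Q_1\}$.

The function $f^{<k+1}$ depends on $W_k$ and $J_{k1},\dots,J_{k8}$ only through $X_k$. A derivative in $y_{k\ell r}$ needs one measurement of row $\ell$ of $X_k$. A derivative in $z_j$ needs one measurement of column $j$. The other derivatives need none. So, given all other random data, the simulation makes at most $Q_1$ measurements of $X_k$.

If $X_k$ is replaced by $W_k$, the simulated queries are independent of $J_{k1},\dots,J_{k8}$, and they touch gate $k$ with probability $o(1)$. Adding the eight planted columns one at a time and applying Lemma~\ref{lem:column}, we get
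\[
\Pr[\tau_k<\infty,\ \tau_k\le\tau_{k-1}+Q_1]\le24(Q_1/d)^{1/3}+o(1)\le\tfrac1{10}+o(1).
\]
If $\mathcal G$ holds and $\tau_m\le mQ_1/2$, this event occurs for at least $m/2$ values of $k$. Markov's inequality completes the proof.
\end{proof}

To finish the proof of Theorem~\ref{thm:lower}, count the output as a last query. Suppose that the algorithm makes at most $mQ_1/2$ queries in total. By Lemmas~\ref{lem:noise}, \ref{lem:slope} and~\ref{lem:progress}, with probability at least $4/5-o(1)$ the function belongs to $\mathcal F$ and the output has $\norm{\nabla f}_\infty>\epsilon$. This contradicts a success probability of $2/3$ on every member of $\mathcal F$. The number of queries is therefore
\[
\Omega(mn)=\Omega\Bigl(\frac{nT}{t_0\ln^{C_1}n}\Bigr)
=\Omega\Bigl(\frac{\sqrt n\,\Lambda\Delta}{\epsilon^2\ln^{C_1}n}\Bigr),
\]
as claimed.\qed

\end{document}
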